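# Manifold Rotation Is a Ratchet: First-Order Drift of Mano along Minimizers and Its Rank Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

The Mano optimizer of Gu and Xie normalizes columns and rows on alternate steps. Near a minimizer, normalized methods also tend to overshoot and return on alternate steps. We ask what happens when these two periods lock. We prove that the oscillation can then drive the weights along the set of minimizers at speed $\Theta(\eta)$ per step, where $\eta$ is the learning rate. The known sharpness-reducing drift of normalized gradient descent has speed $\Theta(\eta^2)$. For $n\times n$ weights and a randomly oriented Hessian with a spectral gap and rank $r=o(n^2)$, locking along the sharpest direction has a threshold at $r=n^{3/2}$. Above it, the locked state is stable for any fixed momentum coefficient, and we determine its speed asymptotically. We also construct a smooth convex loss on which Mano, with exact gradients and Robbins–Monro learning rates, drives the loss to zero while its iterates circle forever.

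## 1 Introduction

Overparameterized models have many minimizers, and the optimizer decides which one training returns. A normalized optimizer keeps moving after the loss is small, because its step length does not shrink with the gradient. For normalized gradient descent, Arora et al. (2022) showed that the iterates cross the manifold of minimizers with period two. Consecutive steps cancel to first order, and the remainder reduces sharpness over $\Theta(\eta^{-2})$ iterations.

Mano (Gu & Xie, 2026) has a period of its own. It projects and normalizes the momentum by columns on one step and by rows on the next. Its authors call this a rotating Oblique manifold and leave its effect on the weights open.

*What happens when the rotation and the oscillation synchronize?* Every outward step is then a column step, and every return is a row step. The two can cancel across the valley without cancelling along it. This requires two different normalizations to produce exactly opposite transverse displacements, which may look like a coincidence. We show that the dynamics can enforce this balance. Our contributions are the following.

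- **A first-order flow.** Once locked, Mano follows an explicit vector field on the minimizers over $\Theta(\eta^{-1})$ iterations. The analysis includes rotation, momentum and decaying learning rates.
- **A rank threshold.** For a random Hessian of rank $r$, a stable locked state along the top eigenvector exists with high probability when $n^{3/2}\ll r\ll n^2$. No locked state along that eigenvector exists when $r\ll n^{3/2}$. For weights with well-spread entries, the drift per step is asymptotic to $\sqrt{3/(4n)}$ times the step length.
- **Non-convergence on convex losses.** Up to a constant time scale, the drift can realize any nonvanishing vector field. In particular, the iterates can accumulate on a whole circle.

## 2 Related Works

We first review oscillation near minimizers, and then alternation and non-convergence.

### 2.1 Optimizers at the Edge of Stability

The closest work is Arora et al. (2022). We adopt their setting of a manifold of minimizers and their separation of fast oscillation from slow motion. Cohen et al. (2024) model the time average of such oscillations by central flows. Islamov et al. (2026) observe the edge of stability for descent in a fixed non-Euclidean norm, and Gonon et al. (2026) exhibit two-cycles of Muon on quadratics. With a fixed normalization, a two-cycle has no first-order drift (Appendix A).

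Gu & Xie (2026) state a gradient-norm bound for Mano without rotation or momentum. Yuan et al. (2026) prove stationarity bounds for Nora, which keeps only the row step. Neither result describes motion among minimizers.

### 2.2 Alternation and Non-Convergence

Turning an oscillation into transport by switching between two dynamics is the ratchet principle of statistical physics (Reimann, 2002). In learning, the preprint arXiv:2612.37603 obtains an $O(\eta^2)$ commutator at a saddle by alternating two mini-batches. Our effect has order $\eta$ and uses one fixed loss.

Bolte & Pauwels (2022) give smooth convex counterexamples to the convergence of several classical methods. Parshakova et al. (2026) show that Muon can fail on convex Lipschitz functions. The idea of testing a dynamical system by embedding arbitrary flows in it appears in Tao (2017). We are not aware of earlier work on locking between an optimizer's schedule of norms and its own oscillation.

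## 3 Preliminaries

**Notations.** Weights lie in $\mathbb R^{n\times n}$. We write $|\cdot|$ for the Frobenius or Euclidean norm, $\|\cdot\|$ for the operator norm, and $\odot$ for the entrywise product. A *$k$-line* is a column if $k=0$ and a row if $k=1$.

Fix a weight $\theta$ with no zero row or column. Let $\Pi_0$ and $\Pi_1$ be the orthogonal projectors onto $\{\theta C\}$ and $\{C\theta\}$, where $C$ ranges over diagonal matrices. Given $M$, let $v_1,\dots,v_n$ be the $k$-lines of $(I-\Pi_k)M$. Call $M$ *$k$-regular* if none of them vanishes, and define

$$A_k(M)=\sqrt n\sum_j|v_j|,\qquad U_k=\nabla A_k,\qquad D_k=\nabla^2A_k .$$

Direct computation gives the following facts.

- The $k$-lines of $U_k(M)$ are $\sqrt n\,v_j/|v_j|$.
- $D_k(M)$ acts line by line. Its $j$-th block is $\sqrt n/|v_j|$ times the projector onto $\{\theta_j,v_j\}^\perp$, where $\theta_j$ is the $j$-th $k$-line of $\theta$.
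- Let $\mathcal O_k$ be the set of matrices whose $k$-lines have norm $\sqrt n$ and are orthogonal to those of $\theta$. Then $U_k(M)$ is the point of $\mathcal O_k$ nearest to $M$, and

$$|U_k(M)-M|^2=n^2-2A_k(M)+|M|^2. \tag{1}$$

**The optimizer.** After absorbing the factor $0.2$ by rescaling $\eta_t$ and $\lambda$, Mano is

$$M_t=\mu M_{t-1}+\nabla f(\theta_t),\qquad \theta_{t+1}=\theta_t-\eta_t\big(U_{t\bmod 2}(M_t)+\lambda\theta_t\big).$$

Here $U_k$ is formed at $\theta_t$ and $\mu\in[0,1)$. The standard initialization is $M_{-1}=0$.

**The loss.** Let $f$ be $C^\infty$, and let $\Gamma$ be a smooth manifold of global minimizers with no zero row or column. Write $\pi$ for the nearest-point projection onto $\Gamma$. For $x\in\Gamma$, let $H=\nabla^2f(x)$, let $R$ be its range, and let $P$ be the projector onto $R$. We assume

$$\ker H=T_x\Gamma,\qquad \lambda Hx=0\qquad(x\in\Gamma).$$

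The second condition holds if there is no weight decay or if the minimizers form a cone.

## 4 Methodology

We define the locked states and then state the results. All proofs are in Appendix B.

### 4.1 Locked Cycles

Rescale the momentum as $w_t=(1+\mu)M_t/\eta_t$, with $\eta_{-1}=\eta_0$, and put $\mathbf w_t=(w_{t-1},w_t)$. Freezing the weight at $x\in\Gamma$ and linearizing the gradient gives

$$w_{t+1}=\mu w_t+P(w_t-\mu w_{t-1})-(1+\mu)HU_{t\bmod2}(w_t). \tag{2}$$

Let $F_x:\mathbf w_0\mapsto\mathbf w_2$ be the two-step map of (2). It is defined when $w_0$ is $0$-regular and $w_1$ is $1$-regular.

A **cycle** at $x$ is a pair $N_0,N_1\in R$, with each $N_k$ being $k$-regular, such that $X=U_0(N_0)$ and $Y=U_1(N_1)$ satisfy

$$HX=HY=N_0+N_1. \tag{3}$$

Its **velocity** is $V=(Y-X)/2$. This vector is tangent to $\Gamma$ and orthogonal to $x$.

Substitution in (2) shows that the fixed points of $F_x$ are exactly the points $\mathbf q=(-N_1,N_0)$ given by cycles. In particular, cycles and their velocities do not depend on $\mu$.

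A cycle is **stable** if $DF_x(\mathbf q)$ has spectral radius below one. Its **basin** is the open set of states whose $F_x$-orbits converge to $\mathbf q$. By the implicit function theorem, a stable cycle extends to a smooth family of stable cycles at nearby minimizers.

### 4.2 Theoretical Analysis

**Transport.** A stable cycle governs the actual iterates.

**Theorem 1 (First-order flow).** *Let $\Gamma$ carry a smooth family of stable cycles with velocity $V$. Let $K\subset\Gamma$ be compact, let $x^*\in K$, and let $\mathbf w^*$ lie in the basin at $x^*$. There are $\delta,C>0$ with the following property. Suppose that $|\theta_0-x^*|\le\delta$, that $|\mathbf w_0-\mathbf w^*|\le\delta$, and that*

$$0<\eta_0\le\delta,\qquad(1-\delta)\eta_t\le\eta_{t+1}\le\eta_t. \tag{4}$$

*Put $x_t=\pi(\theta_t)$. If $t$ is even and $x_0,x_2,\dots,x_t\in K$, then $f(\theta_j)-\min f\le C\eta_j^2$ for $j\le t+1$, and*

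$$x_{t+2}=x_t+(\eta_t+\eta_{t+1})\big(V(x_t)-\lambda x_t\big)+\mathrm{err}_t,$$

$$\sum_{j\le t,\ j\text{ even}}|\mathrm{err}_j|\le C\Big(\eta_0+\sum_{j\le t}\eta_j^2\Big).$$

For constant $\eta$, Grönwall's inequality shows that Mano follows $\dot x=V(x)-\lambda x$ to within $O(\eta)$ for $O(1/\eta)$ steps, provided the solution stays in the interior of $K$.

The map $F_x$ is odd. Hence $(-N_0,-N_1)$ is also a stable cycle, and its velocity is $-V$. Whatever measure of sharpness one phase of the oscillation decreases through $V$, the opposite phase increases.

**Random Hessians.** Fix $\varepsilon\in(0,1/2)$ and $\mu\in[0,1)$. For each $n$, let $\theta$ be any matrix with no zero row or column. Draw a uniformly random orthonormal frame $e_1,\dots,e_r$ in $\theta^\perp$, and consider the least-squares loss

$$f(x)=\frac12\sum_{i=1}^rh_i\langle e_i,x\rangle^2,\qquad h_1=1,\quad h_2,\dots,h_r\in[\varepsilon,1-\varepsilon],$$

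with deterministic $h_i$. The matrix $\theta$ is a minimizer, and the assumptions of Section 3 hold near it for every $\lambda$.

Call a cycle at $\theta$ **leading** if $|\langle X,e_1\rangle|\ge\varepsilon|X|$. Define

$$\omega=\frac{\operatorname{tr}(\Pi_0\Pi_1)}n=\frac1n\sum_{i,j}\frac{\theta_{ij}^4}{|\theta_{i,:}|^2\,|\theta_{:,j}|^2}\in(0,1].$$

For example, $\omega=1/n$ if all entries have equal magnitude, and $\omega=1$ if $\theta$ is diagonal.

**Theorem 2 (Rank threshold and speed).** *Let $n\to\infty$.*

*(a) If $r/n^{3/2}\to0$, then with probability tending to one there is no leading cycle at $\theta$.*

*(b) If $r/n^{3/2}\to\infty$ and $r/n^2\to0$, then with probability tending to one there is a stable leading cycle at $\theta$ with*

$$|V|^2=\frac{3-2\omega+o_P(1)}4\,n .$$

The exponent comes from comparing two quantities. Measured against $ne_1$, the column step and the row step differ by order $\sqrt n$. By changing how far it overshoots on each side, the oscillation can use the other $r-1$ directions to absorb a difference of order $r/n$.

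**Convex losses.** The drift can persist forever. Let $n=2m\ge6$, let $S$ be the $n\times n$ cyclic shift, and put $B=S^3+S^4$. For $z,z'\in\mathbb R^m$, write $[z,z']$ for the diagonal matrix with diagonal $(z,z')$. Define

$$\mathcal T=\{x=sB+[z,z]:s\in\mathbb R,\ z\in\mathbb R^m\},\qquad y(x)=z/s\quad(s>0).$$

**Theorem 3 (Perpetual motion on a convex loss).** *Fix $\mu\in[0,1)$.*

*(a) Let $W$ be a smooth vector field on $\mathbb R^m$. Let $K\subset\mathcal T\cap\{s>0\}$ be compact with $W(y(x))\ne0$ on $K$, and let $x^*\in K$. For every small $\kappa>0$ there is a convex $C^\infty$ loss $f\ge0$ with Lipschitz gradient such that:*

- *a neighborhood $\Gamma$ of $K$ in $\mathcal T$ consists of zeros of $f$, satisfies the assumptions of Section 3, and carries a smooth family of stable cycles;*
- *for every $\lambda$, the flow $\dot x=V-\lambda x$ induces $\dot y=\kappa^2W(y)$;*
- *the basin at $x^*$ contains a state $(0,w)$ with $w\in R$, which corresponds to $M_{-1}=0$.*

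*(b) Let $\lambda=0$. There are such a loss and a $\delta>0$ with the following property. For every schedule satisfying (4), $\sum\eta_t=\infty$ and $\sum\eta_t^2\le\delta$, there is a nonempty open set of $\theta_0$ from which Mano with $M_{-1}=0$ has $f(\theta_t)=O(\eta_t^2)$, while the limit points of $(\theta_t)$ form a circle.*

Part (b) covers $\eta_t=(t+t_0)^{-p}$ for $1/2<p\le1$ and large $t_0$.

## 5 Conclusion

**Limitations.** We treat one square matrix and exact gradients, and we make no empirical claim about language models. The dynamical results are local: they apply to open sets of states within $O(\eta_0)$ of the minimizers, and we do not prove capture from a distant start. In the random model, the initial momentum is part of that state, and the size of the neighborhood and the admissible learning rate are not quantified in $n$. Theorem 2(a) excludes leading two-cycles but not other attractors.

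**Summary.** Mano's rotation can convert oscillation across a valley into first-order motion along it. For random Hessians, the stable states that do so appear at rank $n^{3/2}$. Their direction of travel depends on the parity of the oscillation, and even convexity does not force the motion to stop.

## A Relationship to Existing Optimizers

A cycle can drift only if the two normalizations differ.

**Proposition 4.** *Replace $A_0$ and $A_1$ by a single seminorm $A$, and read "regular" as "$A$ is differentiable". Then every cycle has $V=0$.*

*Proof.* By (3), $X-Y\perp R$, so $\langle N_0,Y\rangle=\langle N_0,X\rangle=A(N_0)$. Also $\langle M,Y\rangle\le A(M)$ for all $M$, because $Y$ is a gradient of a seminorm. Thus $Y\in\partial A(N_0)=\{X\}$. ∎

This covers normalized gradient descent, sign descent, Muon with the exact polar factor, Nora, and Mano on a static manifold.

## B Proofs

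We begin with a stability criterion. For a cycle, define symmetric operators on $R$ by

$$T_k=I-H^{1/2}D_k(N_k)H^{1/2}\preceq I.$$

The eigenvalue relation below is Young's (1954) relation for successive over-relaxation.

**Lemma 5.** *(i) For each $\mu\in[0,1)$ there is a closed set $\mathcal E_\mu\subset\mathbb C$, disjoint from $[0,1)$, such that a cycle is stable whenever $T_1T_0$ has no eigenvalue in $\mathcal E_\mu$.*

*(ii) If $T_0,T_1\succ-I$ and $R\cap\ker D_0(N_0)\cap\ker D_1(N_1)=\{0\}$, then $\|T_1T_0\|<1$.*

*Proof.* (i) The derivative $DF_x(\mathbf q)$ preserves $R\times R$ and has eigenvalues $0$ and $\mu^2$ on the quotient. After conjugation by $H^{1/2}$, an eigenvector $(a,b)\in R\times R$ with eigenvalue $\Lambda$ satisfies

$$(\Lambda+\mu)a=(1+\mu)T_0b,\qquad(\Lambda+\mu)b=(1+\mu)\Lambda T_1a .$$

If $|\Lambda|\ge1$, then $b\neq0$, and $b$ is an eigenvector of $T_1T_0$ with eigenvalue in the closed set

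$$\mathcal E_\mu=\Big\{\frac{(\Lambda+\mu)^2}{(1+\mu)^2\Lambda}:|\Lambda|\ge1\Big\}.$$

For $\nu\in[0,1)$ we have $|2\mu-(1+\mu)^2\nu|<1+\mu^2$. Both roots of $\Lambda^2+(2\mu-(1+\mu)^2\nu)\Lambda+\mu^2$ therefore lie in the open unit disc, so $\nu\notin\mathcal E_\mu$.

(ii) If $|T_1T_0b|=|b|$, then $T_0b=b$ and $T_1b=b$. So $H^{1/2}b$ lies in both kernels, and $b=0$. ∎

### B.1 General Setting

*Proof of Theorem 1.* Implied constants do not depend on the schedule or on small $\delta$. Near $K$,

$$\nabla f(\theta)=H(\pi\theta)(\theta-\pi\theta)+O(|\theta-\pi\theta|^2).$$

Since $\theta-\pi\theta$ lies in the range of $H(\pi\theta)$, this gives $|\theta-\pi\theta|=O(|\nabla f(\theta)|)$.

Let $t$ be even and $\theta_t$ be near $K$. Suppose $(x_t,\mathbf w_t)$ lies in a fixed compact set on which $F$ is defined. Then $\nabla f(\theta_t)=M_t-\mu M_{t-1}=O(\eta_t)$. Hence $\theta_t,\theta_{t+1},\theta_{t+2}$ are all within $O(\eta_t)$ of $x_t$, which gives the loss bound. Taylor expansion and $\lambda Hx_t=0$ give

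$$\nabla f(\theta_{j+1})=P\nabla f(\theta_j)-\eta_jHU_{j\bmod2}(w_j)+O(\eta_t^2),\qquad j=t,t+1,$$

with $P$, $H$ and $U_k$ formed at $x_t$. Therefore

$$\mathbf w_{t+2}=F_{x_t}(\mathbf w_t)+O(\beta_t),\qquad\beta_t=\eta_t+1-\frac{\eta_{t+2}}{\eta_{t-1}}\le4\delta. \tag{5}$$

Define $|v|_x^2=\sum_{j\ge0}|DF_x(\mathbf q(x))^jv|^2$. This quadratic form is the unique solution of the linear equation $|DF_x(\mathbf q(x))v|_x^2=|v|_x^2-|v|^2$, so it is smooth in $x$. Put $a_t=|\mathbf w_t-\mathbf q(x_t)|_{x_t}$. By compactness and (5), there are $\gamma<1$ and $\rho>0$ such that

$$a_t\le\rho\quad\Longrightarrow\quad a_{t+2}\le\gamma a_t+O(\beta_t). \tag{6}$$

The $F_{x^*}$-orbit of $\mathbf w^*$ comes within $\rho/2$ of $\mathbf q(x^*)$ after a fixed number of steps. For small $\delta$, (5) shows that $\mathbf w_t$ follows this finite orbit closely enough to reach $a_t\le\rho$. Then (6) preserves $a_t\le\rho$ while $x_t\in K$. This justifies the suppositions above by induction.

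Multiply (6) by $\eta_t\geq\eta_{t+2}$ and sum over even times. Since $\eta_t\beta_t\le\eta_t^2+\eta_{t-1}-\eta_{t+2}$, we obtain

$$\sum_{j\le t,\ j\text{ even}}\eta_j(a_j+\beta_j)=O\Big(\eta_0+\sum_{j\le t}\eta_j^2\Big).$$

Finally, $D\pi(x_t)=I-P$, and the two normalized updates equal $X$ and $-Y$ up to $O(a_t+\beta_t)$. Hence $\mathrm{err}_t=O(\eta_t(a_t+\beta_t))$. ∎

### B.2 Random Setting

We use three standard results.

- A nonzero polynomial $\Psi$ of degree four in Gaussian variables satisfies $\Pr(|\Psi|\le u\sqrt{\mathbb E\Psi^2})\le Cu^{1/4}$, with $C$ absolute (Carbery & Wright, 2001).
- Except with probability $2e^{-u^2/2}$, an $a\times b$ standard Gaussian matrix has all singular values between $\sqrt a-\sqrt b-u$ and $\sqrt a+\sqrt b+u$ (Davidson & Szarek, 2001).
- A process on the unit sphere of $\mathbb R^r$ whose increments are subgaussian in the Euclidean distance has expected oscillation $O(\sqrt r)$. This is Dudley's inequality (Vershynin, 2018).

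Write $g=ne_1$ and $R'=\operatorname{span}(e_2,\dots,e_r)$. Let $P'$ be the projector onto $R'$ and let $H'=H|_{R'}$. Put

$$L=\sqrt{n+r},\qquad\Delta_k=U_k(g)-g,\qquad d_k=P'\Delta_k .$$

**Lemma 6.** *(i) All $k$-lines of $(I-\Pi_k)g$ have norm $(1+o_P(1))\sqrt n$, uniformly.*

*(ii) $|\Delta_k|^2=\frac32n+o_P(n)$ and $\langle\Delta_0,\Delta_1\rangle=\omega n+o_P(n)$.*

*(iii) $A_0(g)-A_1(g)=O_P(\sqrt n)$. Moreover, $\Pr(|A_0(g)-A_1(g)|\le b_n)\to0$ whenever $b_n=o(\sqrt n)$.*

*Proof.* Realize $g$ as $c$ times the projection onto $\theta^\perp$ of a standard Gaussian matrix $G$, where $c=1+O_P(1/n)$. Then $U_k(g)=U_k(G)$, $A_k(g)=cA_k(G)$ and $|g-G|=O_P(1)$. We may therefore replace $g$ by $G$ throughout this proof.

The column norms $\chi_j$ of $(I-\Pi_0)G$ are independent chi variables with $n-1$ degrees of freedom. The variables $\chi_j-\sqrt n$ are uniformly subgaussian, and their second moment tends to $1/2$. The same holds for rows. This proves (i).

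(ii) Write $\Delta_k=E_k-\Pi_kG$, where

$$E_0=\big((I-\Pi_0)G\big)\operatorname{diag}(a),\qquad a_j=\sqrt n/\chi_j-1,$$

and $E_1$ has analogous row factors $b_i$. Let $\zeta_j$ be the component of the $j$-th column of $G$ along that of $\theta$. Then

$$|\Delta_0|^2=\sum_j\big[(\chi_j-\sqrt n)^2+\zeta_j^2\big]. \tag{7}$$

This sum has mean $\frac32n+o(n)$ and variance $O(n)$, and $|\Delta_1|^2$ has the same law. We now estimate the terms of $\langle\Delta_0,\Delta_1\rangle$.

- $\langle\Pi_0G,\Pi_1G\rangle$ has mean $\omega n$ and variance at most $2n$.
- The columns of $E_0$ are independent and centered, and each entry has variance $O(1/n)$. Thus $\mathbb E|\Pi_1E_0|^2=O(1)$ and $\langle E_0,\Pi_1G\rangle=O_P(\sqrt n)$. The same bound holds for $\langle E_1,\Pi_0G\rangle$.
- Both $\mathbb Ea_j$ and $\mathbb Ea_j^2$ are $O(1/n)$. So $|a|$, $\sum_j a_j$ and $|E_0-G\operatorname{diag}(a)|$ are $O_P(1)$, and likewise for $b$. With $\Xi=G\odot G-\mathbf 1\mathbf 1^\top$, this gives $\langle E_0,E_1\rangle=b^\top\Xi a+O_P(\sqrt n)$. Since $\mathbb E\operatorname{tr}\big((\Xi\Xi^\top)^2\big)=O(n^3)$, this is $O_P(n^{3/4})$.

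(iii) By (1), $2(A_1(G)-A_0(G))=|\Delta_0|^2-|\Delta_1|^2$, which is $O_P(\sqrt n)$ by (7).

For the lower bound, replace $(\chi_j-\sqrt n)^2$ by $(\chi_j^2-n)^2/(4n)$ in (7) and in its row analogue. Each replacement error has second moment $O(1/n)$. The total column error and the total row error thus have variance $O(1)$, and their means are equal. Hence

$$2(A_1(G)-A_0(G))=\Psi(G)+O_P(1)$$

for a polynomial $\Psi$ of degree four.

Let $p$ be the projector onto the complement of the $j$-th column of $\theta$. For $i\ne i'$, the coefficient of $G_{ij}^2G_{i'j}^2$ in $\Psi$ is $(2p_{ii}p_{i'i'}+4p_{ii'}^2)/(4n)$, because no row term contains this monomial. All but at most one of the $p_{ii}$ are at least $1/2$. So at least $n\binom{n-1}2$ top-degree coefficients are at least $1/(8n)$. These are also coefficients of $\Psi$ in the orthogonal basis of monic Hermite products. Thus $\mathbb E\Psi^2\ge c'n$ for a constant $c'>0$, and the Carbery–Wright inequality finishes the proof. ∎

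**Lemma 7.** *Assume $r=o(n^2)$.*

*(i) Let $\rho=\rho_n$ satisfy $\rho L=o(n^{3/2})$. With probability tending to one, $g+u$ is $k$-regular for all $u\in R'$ with $|u|\le\rho$. Uniformly in such $u$,*

$$\|D_k(g+u)\|\le1+o_P(1),\qquad\|(D_k(g+u)-I)P'\|=o_P(1).$$

*(ii) Uniformly over $k$-regular $N\in R$, some positive multiple of $N$ is within $O_P(L)$ of $U_k(N)$.*

*(iii) We have $|d_k|^2=O_P(r/n)$. Suppose $r\to\infty$, let $J$ be $I$ or $(I-H')^{-1}$ on $R'$, and let $\bar J$ be its average eigenvalue. Then*

$$\langle d_k,Jd_k\rangle=\big(\tfrac32\bar J+o_P(1)\big)\frac rn,\qquad\langle d_0,Jd_1\rangle=\big(\omega\bar J+o_P(1)\big)\frac rn .$$

*Proof.* (i) Given $g$, the space $R'$ is distributed as the range of a Gaussian map into $\{\theta,g\}^\perp$. By the singular value bound, any fixed projector $Q$ of rank at most $2n$ satisfies $\|QP'\|\le CL/n$, except with probability $4e^{-n/2}$.

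Apply this to the $2n$ projectors onto single rows and columns, and to the projectors $Q_k$ onto $\ker D_k(g)$. Every line of $u$ then has norm at most $C\rho L/n=o(\sqrt n)$. Lemma 6(i) and the block formula for $D_k$ give regularity and $D_k(g+u)=I-Q_k+o_P(1)$ in operator norm. Since $\|Q_kP'\|=o_P(1)$, the claim follows.

(ii) Realize $R$ as the range of a Gaussian map $\Omega:\mathbb R^r\to\theta^\perp$. The function $\varphi=\operatorname{dist}(\cdot,\mathcal O_k)$ is $1$-Lipschitz. For a fixed unit vector $a$, (7) gives $\varphi(\Omega a)=O_P(\sqrt n)$.

We now use an argument of Schechtman (2006). For unit vectors $a,b$, the vectors $\Omega(a+b)$ and $\Omega(a-b)$ are independent. Given the first, $\varphi(\Omega a)-\varphi(\Omega b)$ is an odd $1$-Lipschitz function of the second. By Gaussian concentration, it is subgaussian with parameter $|a-b|$. Dudley's inequality gives $\sup_{|a|=1}\varphi(\Omega a)=O_P(L)$. Every nonzero $N\in R$ has a positive multiple of the form $\Omega a$, and $U_k$ is invariant under positive scaling.

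(iii) We have $\Delta_k\perp\theta$ and $\langle\Delta_k,g\rangle=-|\Delta_k|^2/2$. So projecting $\Delta_k$ onto $\{\theta,g\}^\perp$ changes it by $O_P(1)$.

Condition on $g$ and fix $v\in\{\theta,g\}^\perp$. Then $(\langle v,e_i\rangle)_{i\ge2}$ is distributed as $|v|$ times $r-1$ coordinates of a uniform unit vector in dimension $n^2-2$. This gives the first claim. When $r\to\infty$, it also gives

$$\langle P'v,JP'v\rangle=|v|^2\big(\bar J+o_P(1)\big)\frac r{n^2}.$$

Polarize and apply Lemma 6(ii). ∎

*Proof of Theorem 2.* All asymptotic estimates below hold in probability.

**Reduction to one balance equation.** Choose $\rho$ as in Lemma 7(i), with $|d_k|\le\rho/4$ with probability tending to one. On the ball $|u|\le\rho$ in $R'$, the map $u\mapsto P'U_k(g+u)$ sends $0$ to $d_k$ and has derivative $I+o(1)$. By the contraction principle, every $p\in R'$ with $|p|\le\rho/2$ has a unique preimage $u_k(p)$ in this ball, and

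$$u_k(d_k)=0,\qquad Du_k=I+o(1). \tag{8}$$

By Euler's identity,

$$\ell_k(p):=\langle U_k(g+u_k(p)),g\rangle=A_k(g+u_k(p))-\langle p,u_k(p)\rangle .$$

Differentiating gives $\nabla\ell_k=-u_k$. Integrating from $d_k$ gives

$$\ell_k(p)=A_k(g)-\big(\tfrac12+o(1)\big)|p-d_k|^2. \tag{9}$$

For $N_k=\alpha_k(g+u_k(p))$ with $\alpha_k>0$, the cycle equation (3) becomes

$$\ell_0(p)=\ell_1(p)=(\alpha_0+\alpha_1)n^2,\qquad H'p=\alpha_0u_0(p)+\alpha_1u_1(p). \tag{10}$$

**Part (a).** Here $L^2=o(n^{3/2})$, so we can choose $L\ll\rho\ll n^{3/2}/L$. Suppose a leading cycle exists. After changing its sign if necessary, write

$$PX=PY=\tau g+p,\qquad \tau\ge\varepsilon,\quad p\in R'.$$

By Lemma 7(ii), $X=PX+O(L)$ and $N_k=c_k(\tau g+p+O(L))$ for some $c_k>0$. Equation (3) gives

$$\tau g+H'p=(c_0+c_1)\big(\tau g+p+O(L)\big).$$

The $g$-component gives $c_0+c_1=1+o(1)$. Since $\|H'\|\le1-\varepsilon$, the $R'$-component gives $|p|=O(L)$. Then $|X|=n$ gives $\tau=1+o(1)$.

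It follows that $N_k=\alpha_k(g+u_k)$ with $\alpha_k>0$, $u_k\in R'$ and $|u_k|=O(L)$. The cycle thus lies in the range of the reduction, so $u_k=u_k(p)$, and (10) holds with $\alpha_0+\alpha_1=\tau$. By (8),

$$(\tau I-H')p=\alpha_0d_0+\alpha_1d_1+o(|p|+|d_0|+|d_1|).$$

Hence $|p|^2=O(r/n)$. Now (9) and $\ell_0(p)=\ell_1(p)$ force

$$|A_0(g)-A_1(g)|=O(r/n)=o(\sqrt n).$$

These bounds are uniform over leading cycles. By Lemma 6(iii), the probability that one exists tends to zero.

**Part (b): existence.** Take $\rho=(100/\varepsilon)\sqrt{r/n}$. Then $\rho L=o(n^{3/2})$ because $r=o(n^2)$. Let $J=(I-H')^{-1}$. For $\sigma\in[0,1]$, set

$$\alpha_0=\sigma\,\ell_0(p)/n^2,\qquad\alpha_1=(1-\sigma)\,\ell_0(p)/n^2.$$

By (1) and (9), $\ell_0/n^2=1+o(1)$, and its gradient is $O(\rho/n^2)$. By (8), the last equation in (10) takes the form

$$p=J\big(\sigma d_0+(1-\sigma)d_1\big)+\mathcal R_\sigma(p).$$

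Uniformly in $\sigma$, the remainder $\mathcal R_\sigma$ has size $o(\rho)$ and Lipschitz constant $o(1)$ on $|p|\le\rho/2$. So there is a unique solution $p(\sigma)$ in this ball, and it is continuous in $\sigma$. At this solution, (9) and Lemmas 6(iii) and 7(iii) give

$$\begin{aligned}\ell_0-\ell_1&=A_0(g)-A_1(g)+\langle p,d_0-d_1\rangle-\tfrac12\big(|d_0|^2-|d_1|^2\big)+o(r/n)\\&=\frac rn\Big[\bar J\big(\tfrac32-\omega\big)(2\sigma-1)+o(1)\Big].\end{aligned}$$

The last step uses $\sqrt n=o(r/n)$. Since $\bar J\ge1$ and $\omega\le1$, the intermediate value theorem gives a zero at some $\sigma=\frac12+o(1)$. This solves (10) and yields a leading cycle.

**Speed.** By Lemma 7(i), $2V=\Delta_1-\Delta_0+O(\rho)$, and $\rho=o(\sqrt n)$. Lemma 6(ii) gives $4|V|^2=(3-2\omega+o(1))n$.

**Stability.** We have $D_k(N_k)=(2+o(1))D_k(g+u_k)$. This operator annihilates $g+u_k$, so $D_k(N_k)e_1=o(1)$. Lemma 7(i) now gives $T_k=T+o(1)$ in operator norm, where $Te_1=e_1$ and $T=I-2H'$ on $R'$. In particular, $T_k\succ-I$.

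The form $D_k(N_k)$ is positive definite on $R'$, so its kernel in $R$ is the line through $N_k$. These two lines differ, because $u_0-u_1=d_1-d_0+o(\rho)\ne0$ by Lemma 7(iii). Lemma 5(ii) gives $\|T_1T_0\|<1$.

The symmetric operator $T^2$ has a simple eigenvalue $1$, and its other eigenvalues lie in $[0,(1-2\varepsilon)^2]$. Since $T_1T_0=T^2+o(1)$, the Bauer–Fike theorem and continuity of eigenvalues show that $T_1T_0$ has exactly one eigenvalue near $1$. That eigenvalue is real, and hence lies in $(0,1)$. The others are within $o(1)$ of $[0,(1-2\varepsilon)^2]$, which has positive distance from $\mathcal E_\mu$. By Lemma 5(i), the cycle is stable. ∎

### B.3 Convex Setting

*Proof of Theorem 3(a).* Put $Z=\sqrt{n/2}\,(S+S^2)$ and $R=\mathcal T^\perp$. The supports of $Z$, $B$ and $I$ are disjoint. The supports of $Z$ and $B$ each form a connected bipartite graph on rows and columns.

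We use the following fact twice. On a connected support, any column sums and row sums with equal totals are attained by a matrix that depends linearly on them. To see this, solve along a spanning tree.

**Step 1: the two updates.** Project $s[W(y),W(y)]$ orthogonally to $x$. Multiply by a cutoff that equals one near $K$ and has compact support in $\{s>0\}$. This gives a smooth field $\bar V=bB+[v,v]$ on $\mathcal T$ with $\bar V\perp x$. Near $K$ it satisfies $Dy\,\bar V=W\ne0$. We seek

$$X=Z'+B'+\kappa[v,-v]-\kappa^2\bar V,\qquad Y=X+2\kappa^2\bar V,$$

where $Z'$ and $B'$ are supported within the supports of $Z$ and $B$, respectively.

First require the column sums of $X\odot x$ and the row sums of $Y\odot x$ to vanish. This prescribes the column and row sums of $sB'$. Both totals are zero, because $[v,-v]$ and $\bar V$ are orthogonal to $x$. So there is a smooth solution $B'=O(\kappa)$ that vanishes where $\bar V$ does, and $\langle B',B\rangle=0$.

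Consequently $B'+\kappa[v,-v]\perp\bar V$, so the matrices $X-Z'$ and $Y-Z'$, which are now determined, have equal norms. Next require the columns of $X$ and the rows of $Y$ to have norm $\sqrt n$. This prescribes column and row sums for $Z\odot Z-Z'\odot Z'$, of size $O(\kappa^2)$ and with equal totals. Taking positive square roots defines $Z'$. Then $X\in\mathcal O_0$ and $Y\in\mathcal O_1$.

**Step 2: the Hessian.** Let $C_\kappa=[(1+\kappa)\mathbf 1,(1-\kappa)\mathbf 1]$, and put

$$N_0=XC_\kappa,\qquad N_1=C_{-\kappa}Y.$$

For $s>0$ we have $U_0(N_0)=X$ and $U_1(N_1)=Y$.

Each $N_k$ has diagonal $\kappa(1-\kappa^2)(v,-v)$, so it is orthogonal to every $[z,z]$. It is also orthogonal to $x$. Hence $N_k\in R$ when $s>0$. Elsewhere $\bar V=0$, and the same conclusion follows from the supports.

Let $N=N_0+N_1$, and let $Q$ be the projector onto $(\mathcal T+\mathbb RX)^\perp$. Define

$$H_\kappa(x)\,\xi=\frac{\langle N,\xi\rangle}{\langle N,X\rangle}N+\tfrac12Q\xi .$$

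This operator annihilates $\mathcal T$ and satisfies (3), with velocity $\kappa^2\bar V$. As a function of $x$, it differs by $O(\kappa)$ in $C^2$ from the constant operator $H_0$. The latter equals $2$ on $\mathbb RZ$ and $1/2$ on $R\cap Z^\perp$. So $H_\kappa$ is positive definite on $R$ for small $\kappa$.

**Step 3: stability.** At $\kappa=0$, each $D_k(Z)$ is a projector that annihilates $Z$, so $T_k\succeq I/2$. Hence $T_k\succ0$ near $K$ for small $\kappa$, and $T_1T_0$ has positive real spectrum.

An element of both kernels $\ker D_k(N_k)$ can be written as

$$XC+xC'=EY+E'x$$

with $C,C',E,E'$ diagonal. On the support of $Z$, this says $C_{jj}=E_{ii}$. Connectivity gives $C=E=cI$, so

$$2c\kappa^2\bar V=xC'-E'x .$$

On the support of $B$, the difference $C'_{jj}-E'_{ii}$ is therefore constant. By connectivity, $C'$ and $E'$ are scalar. For $\kappa\ne0$, the relation $0\ne\bar V\perp x$ now forces $c=0$. The common kernel is thus $\mathbb Rx$, which meets $R$ trivially. Lemma 5 gives stability.

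For later use, the same computation at $\kappa=0$ shows that the common kernel in $R$ is $\mathbb RZ$.

**Step 4: a convex loss.** Choose $\rho$ with $K\subset\{|\theta|<\rho\}$. For $\theta=x+\xi\in\mathcal T\oplus R$ with $|\theta|\le2\rho$, put

$$f_1(\theta)=\frac12\Big(1+\frac{|x|^2}{64\rho^2}\Big)\langle\xi,H_\kappa(x)\xi\rangle .$$

For a direction $\dot x+\dot\xi$, let $\alpha=|\dot x|\,|H_0^{1/2}\xi|/(8\rho)$ and $\beta=|H_0^{1/2}\dot\xi|$. At $\kappa=0$, the second derivative of $f_1$ in this direction is at least

$$\alpha^2-\alpha\beta+\beta^2\ge\tfrac12(\alpha^2+\beta^2).$$

Replacing $H_0$ by $H_\kappa$ changes it by $O(\kappa)(\alpha^2+\beta^2)$. So $f_1$ is convex for small $\kappa$.

Let $\widetilde\max$ be a symmetric mollification of the maximum of two numbers, chosen to equal the maximum when they differ by at least one. It is smooth, convex, nondecreasing in each argument, and at least the maximum. For large $c$, the function

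$$f=\widetilde\max\big(f_1,\ c(|\theta|^2-2\rho^2)\big)$$

equals $f_1$ on $|\theta|\le\rho$ and equals the quadratic near $|\theta|=2\rho$. Extend it by that quadratic. The result is smooth, convex and nonnegative, with Lipschitz gradient.

On $\Gamma$, the Hessian of $f$ is a positive scalar multiple of $H_\kappa(x)$. Scaling $H$ only rescales the variable $w$ in (2). It therefore preserves velocities and stability, and rescales basins.

**Step 5: zero initial momentum.** Let $F^\kappa$ be the two-step map on $R\times R$ for $H_\kappa(x^*)$, and let $\mathbf q^\kappa$ be the fixed point constructed above. Consider the initial states

$$\mathbf w(a)=\big(0,\ (1+\mu+(1-\mu)a)Z\big),\qquad|a|<1.$$

At $\kappa=0$, substitution in (2) gives the regular orbit

$$w_t=\big((-1)^t+a+(1-a)\mu^{t+1}\big)Z,\qquad t\ge0.$$

For $a=0$, its two-step states converge to $\mathbf q^0=(-Z,Z)$. We continue this orbit to small $\kappa$ by the sequence-space method of Irwin (1970).

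Along the orbit, $DF^0$ preserves the splitting $(\mathbb RZ)^2\oplus(R\cap Z^\perp)^2$. On the first summand it is constant, with eigenvalue $1$ on $(Z,Z)$ and eigenvalue $\mu^2$ on $(Z,\mu Z)$. On the second summand it converges to an operator of spectral radius below one, by Step 3 and the proof of Lemma 5. Choose $\gamma<1$ larger than both this radius and $\mu^2$.

In the Banach space of sequences with $\sup_j\gamma^{-j}|\mathbf v_j|<\infty$, consider the system

$$\mathbf v_0=\mathbf w(a)-\mathbf q^\kappa,\qquad\mathbf v_{j+1}=F^\kappa(\mathbf q^\kappa+\mathbf v_j)-\mathbf q^\kappa .$$

It is $C^1$ in $(\kappa,a,\mathbf v)$ near the solution just found. Its linearization in $(a,\mathbf v)$ is invertible, as follows.

- The component along $(Z,Z)$ is solved uniquely backward from infinity.
- Its initial value determines the variation of $a$, because $\mathbf w'(a)=(Z,Z)-(Z,\mu Z)$.
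- All remaining components are solved uniquely forward, and they lie in the space by the choice of $\gamma$.

The implicit function theorem gives a solution for every small $\kappa$. The corresponding state $\mathbf w(a)$ lies in the basin. ∎

*Proof of Theorem 3(b).* Take $W(y)=(-y_2,y_1,0,\dots,0)$ and

$$K=\{x\in\mathcal T:\ s>0,\ \ 1\le|x|\le3,\ \ 1\le y_1^2+y_2^2\le3,\ \ |y_i|\le1\text{ for }i\ge3\}.$$

Choose $x^*$ in the interior of $K$, and let $(0,w)$ be the state given by part (a). For small $\eta_0$, Theorem 1 applies with $M_{-1}=0$ to every $\theta_0$ in a ball of radius proportional to $\eta_0$ around

$$x^*+\frac{\eta_0}{1+\mu}\,\big(H(x^*)|_R\big)^{-1}w .$$

The functions $|x|$, $y_1^2+y_2^2$ and $y_3,\dots,y_m$ are constant along $V$. By Theorem 1, their total variation along the even iterates is $O(\eta_0+\sum\eta_t^2)$, up to and including any first exit from $K$. After decreasing $\delta$, no exit is possible. These functions therefore converge, and $f(\theta_t)=O(\eta_t^2)$ for all $t$. Their limiting values define a circle in $\mathcal T$.

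Over two steps, the polar angle of $(y_1,y_2)$ advances by $\kappa^2(\eta_t+\eta_{t+1})$ plus a summable error. It thus tends to infinity through increments that tend to zero. Since $\theta_t-x_t\to0$, the limit points of $(\theta_t)$ are exactly the points of this circle. ∎
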